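# A short proof of the oracle properties of adaptive penalized quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the oracle theorem of Zheng, Gallagher and Kulasekera (2013) for adaptive $L_1$ quantile regression at a fixed quantile index. We use their tuning conditions and no more than their regularity conditions: smooth conditional densities, sub-exponential covariates, eigenvalue and third-moment bounds for the $s$ active covariates, separated coefficients, and $s^3\log^2(n\vee p)=o(n)$. Selection consistency, the oracle rate and asymptotic normality all follow from one expansion of the score, proved by a sign inequality and union bounds. The published statement needs two corrections, and examples show that both are necessary. Its variance must be replaced by the oracle variance, and its explicit selection probability must allow for failure of the initial estimator.

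*Keywords:* Adaptive lasso; Quantile regression; Oracle rate; Bahadur representation; Variable selection

## 1. Introduction

We study the sparse linear model

$$y_i=\beta_0^*+\beta_1^*z_{i1}+\cdots+\beta_p^*z_{ip}+\epsilon_i,\qquad i=1,\dots,n. \tag{1}$$

The pairs $(z_i,\epsilon_i)$ are independent, and $P(\epsilon_i\le0\mid z_i)=\tau$ for a fixed $\tau\in(0,1)$. The dimension $p$ may far exceed $n$, but only $s\ge1$ slopes are nonzero. The errors may be heterogeneous and need have no moments.

Belloni and Chernozhukov (2011) showed that $L_1$ penalized quantile regression estimates $\beta^*$ within a logarithmic factor of the oracle rate. Zheng, Gallagher and Kulasekera (2013), henceforth ZGK, used such an estimate to build adaptive weights, following Zou (2006) and Wang et al. (2007). Their Theorem 3.1 asserts selection consistency, the rate $\sqrt{s/n}$ and asymptotic normality. Their proof has a separate argument for each property, and it leaves two gaps. Bernstein's inequality is applied to uncentered sums whose index sets depend on the parameter. In addition, expansions proved at a fixed point are used uniformly over a ball of growing dimension.

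Later papers supply uniform arguments for related results. Fan et al. (2014) treat a fixed design with a bound on the correlation between active and inactive covariates; their normality theorem requires $s=o(n^{1/8})$. The closest work is that of Zheng, Peng and He (2015), who use chaining to obtain oracle properties for a random design. Jacobson et al. (2026) treat folded concave penalties under additional conditions on the largest covariate values and on mixed fourth moments. The last two papers work uniformly over a set of quantile indices, which we do not attempt.

This paper makes three contributions.

- First, we prove the theorem of ZGK, corrected as described in Remarks 3.1 and 3.2, under conditions implied by theirs (A1–A5 below). The only outside tools are elementary subgradient calculus, the covering bound for a Euclidean ball, and Lyapunov's central limit theorem. We use no chaining, symmetrization, contraction, quadratic approximation of the loss, count of interpolated observations, or earlier result on the oracle estimator.
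- Second, we derive all three properties from one expansion of the score (Lemma A1), in which active and inactive coordinates are treated together. The main step is to add the direction of the parameter to the direction in which the score is tested. The summands then become nonnegative up to a correction that does not involve the parameter, so uniformity in the parameter costs only a second moment.
- Third, we show by examples that the two corrections cannot be avoided.

The other ideas are known. Linearizing a quantile score over a grid goes back to Bahadur (1966); see Welsh (1989) and He and Shao (2000) for growing dimension. Localizing an estimator by monotonicity is as in Jurečková (1977). Certifying a restricted minimizer is the primal–dual witness method of Wainwright (2009). The lower-tail bound for nonnegative sums is in Maurer (2003), and its value under weak moment conditions is familiar from Oliveira (2016). The main step resembles the classical proof that monotone operators are locally bounded (Rockafellar, 1969). We know of no earlier use of it for quantile scores.

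Section 2 defines the estimator. Section 3 states the conditions and the theorem and discusses the penalty level. Section 4 gives the examples, and Section 5 concludes. The proofs are in the appendices.

## 2. The adaptive $L_1$ quantile regression

Dependence on $n$ is usually suppressed. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_0$ for the number of nonzero entries, and

$$d=s+1,\qquad N=n\vee p,\qquad L=\log N .$$

Let $x_i=(1,z_i^T)^T$, with coordinates indexed by $0,\dots,p$. The subscript $a$ selects the coordinates $0,\dots,s$ and the subscript $b$ selects the rest. The covariates are ordered so that $\beta_b^*=0$.

Let $\tilde\beta$ be any initial estimator with

$$\|\tilde\beta-\beta^*\|=O_p\big(\sqrt{sL/n}\big). \tag{2}$$

It may depend on the same data in any way. Put $\omega_0=0$ and $\omega_j=|\tilde\beta_j|^{-1}\wedge\sqrt n$ for $j\ge1$. With $\rho_\tau(t)=t\{\tau-1(t\le0)\}$, the estimator $\hat\beta$ is any minimizer of

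$$Q(\beta)=\sum_{i=1}^n\rho_\tau(y_i-x_i^T\beta)+\lambda_n\sum_{j=1}^p\omega_j|\beta_j| .$$

The function $Q$ is convex, piecewise linear and nonnegative, so it attains its minimum on every subspace. We do not assume that the minimizer is unique.

## 3. Asymptotic properties

### 3.1. Regularity conditions

The constants below do not depend on $n$, $i$ or $j$.

**A1** (Smoothness). Given $x_i$, the error $\epsilon_i$ has a continuously differentiable density bounded by $\bar f$, whose derivative is bounded in absolute value by $\bar f'$. The value of this density at zero, denoted by $f_i=f_i(x_i)$, is at least $\underline f>0$.

**A2** (Identifiability and nonlinearity). The matrix $\Sigma_s=E[x_{ia}x_{ia}^T]$, common to all $i$, has smallest eigenvalue at least $\kappa^2>0$. Moreover,
$$E|x_{ia}^T\delta|^3\le C_q\,(\delta^T\Sigma_s\delta)^{3/2}\qquad\text{for all }\delta\in\mathbb R^d .$$

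**A3** (Growth rate). $s^3L^2/n\to0$.

**A4** (Moments of covariates). $E|z_{ij}|^k\le\frac12C_mM^{k-2}k!$ for all integers $k\ge2$.

**A5** (Separated coefficients). $|\beta_j^*|>b_0>0$ for $1\le j\le s$.

Conditions A1, A4 and A5 are those of ZGK. Condition A2 is their condition restricted to vectors supported on the active set; they impose it on a larger cone. Condition A3 weakens their requirement that $s^3L^{2+\gamma}/n\to0$ for some $\gamma>0$.

### 3.2. Oracle properties

Let $H=n^{-1}\sum_iE[f_i\,x_{ia}x_{ia}^T]$.

**Theorem 3.1.** *Assume A1–A5 and (2), and let the sequence $\lambda_n$ satisfy*

$$\lambda_ns/\sqrt n\to0,\qquad \lambda_n/(\sqrt s\,L)\to\infty. \tag{3}$$

*Then $\hat\beta$ has the following properties.*

1. *Variable selection consistency. There is a constant $c>0$, depending only on the constants in the conditions, such that for all large $n$*
$$P(\hat\beta_b=0)\ge1-\frac3N-\pi_n,\qquad\text{where}\quad \pi_n:=P\Big(\|\tilde\beta-\beta^*\|>\frac{c\lambda_n}{\sqrt{nL}}\Big)\to0 .$$
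*In particular, if $\pi_n\le5N^{-1/4}$, then $P(\hat\beta_b=0)\ge1-6\exp(-L/4)$ for all large $n$.*

2. *Estimation consistency.* $\|\hat\beta-\beta^*\|=O_p(\sqrt{s/n})$.

3. *Asymptotic normality. For any sequence of nonzero, nonrandom $\alpha\in\mathbb R^d$, let $\sigma^2=\alpha^TH^{-1}\Sigma_sH^{-1}\alpha$. Then*
$$\sqrt n\,\sigma^{-1}\alpha^T(\hat\beta_a-\beta_a^*)\xrightarrow{D}\mathcal N\big(0,\tau(1-\tau)\big).$$
*In particular, if every $f_i$ equals a constant $f(0)$ and $u_s^2=\alpha^T\Sigma_s^{-1}\alpha$, then*
$$\sqrt n\,u_s^{-1}\alpha^T(\hat\beta_a-\beta_a^*)\xrightarrow{D}\mathcal N\Big(0,\frac{\tau(1-\tau)}{f(0)^2}\Big).$$

**Remark 3.1.** ZGK print $u_s^2=\alpha^T\Sigma_s\alpha$. The inverse is needed, both in the last step of their proof and for the statement to be true (Example 4.1). Their formula also presupposes a common density value at the quantile. The general form of part 3 covers all the heterogeneity that A1 allows.

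**Remark 3.2.** ZGK state the bound $1-6\exp(-L/4)$ for every $\tilde\beta$ satisfying (2). Their proof works on the event that $\tilde\beta$ is accurate, but omits the probability that this event fails. Without that term the bound is false (Example 4.2). Part 1 restores the term and improves the remaining one from $6N^{-1/4}$ to $3/N$. By (3), the printed bound holds for large $n$ whenever $\|\tilde\beta-\beta^*\|\le C\sqrt{sL/n}$ with probability at least $1-5N^{-1/4}$, for some constant $C$. For tail bounds on the $L_1$ penalized estimator, see Theorem 2 of Belloni and Chernozhukov (2011).

### 3.3. The choice of $\lambda_n$

The penalty enters the proof only through the two inequalities (A.10), and Lemma A2 holds simultaneously for all weights and penalty levels. Hence $\lambda_n$ may depend on the data. If (3) holds in probability, then (A.10) holds with probability tending to one, for some nonrandom $e_n=o(\sqrt n)$. Under A1–A5 and (2), parts 2 and 3 therefore remain true, and $P(\hat\beta_b=0)\to1$.

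ZGK propose $\lambda_n=0.25\,\|\tilde\beta\|_0^{1/2}L(\log n)^{0.05}$. By (2), A3 and A5, we have $P(\|\tilde\beta\|_0\ge s)\to1$, which gives the second condition in (3). The first holds if $\|\tilde\beta\|_0=O_p(s)$ and $s^3L^2(\log n)^{0.1}/n\to0$.

## 4. Examples

In both examples $\tau=1/2$, $s=1$, $p=3$, $\beta^*=(1,1,0,0)^T$ and $\lambda_n=n^{1/4}$. All covariates and errors are independent, and they are standard normal unless stated otherwise. The conditions of ZGK hold.

**Example 4.1** (The variance). Let $z_{i1}$ have variance 4, let $\tilde\beta$ be the least squares estimator, and take $\alpha=(0,1)^T$. By part 3, the limiting variance of $\sqrt n(\hat\beta_1-1)$ is $\tau(1-\tau)/\{4f(0)^2\}$. The normalization $\alpha^T\Sigma_s\alpha$ would give a value sixteen times as large.

**Example 4.2** (The selection probability). Let $F_n$ be an event of probability $1/\log n$ determined by $z_{13}$. Let $\tilde\beta=(1,1,1,1)^T$ on $F_n$, and let $\tilde\beta$ be the least squares estimator otherwise. Then (2) holds. Let $F_n'$ be the event that

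$$\sum_i\rho_\tau(y_i-\beta_0-\beta_1z_{i1}-\beta_2z_{i2})+\lambda_n(|\beta_1|+|\beta_2|)$$

has a minimizer with $\beta_2=0$. This event is independent of $F_n$, and $F_n\cap\{\hat\beta_b=0\}\subset F_n'$.

The expansion (B.1) does not use A5, so it applies to this three-parameter problem. Uniformly over the minimizers, it gives

$$\sqrt n\,\beta_2=\frac1{f(0)\sqrt n}\sum_i\{\tau-1(\epsilon_i\le0)\}z_{i2}+o_p(1).$$

The leading term has a nondegenerate normal limit, so $P(F_n')\to0$. Therefore $P(\hat\beta_b\ne0)\ge\{1-o(1)\}/\log n$, which eventually exceeds $6\exp(-L/4)=6n^{-1/4}$.

## 5. Conclusion

Under A1–A5, with an initial estimator satisfying (2) and a penalty level satisfying (3), the three oracle properties follow from one expansion of the quantile score. Its active coordinates give the rate and the normal limit. Its inactive coordinates show that every minimizer sets the inactive coefficients to zero. Monotonicity of the score reduces the expansion to scalar tail bounds on two finite nets.

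## Appendix A. Consistency and sparsity

Throughout, $n$ is large and $C$ denotes constants that depend only on those in the conditions. Put

$$\nu=d^{3/2}L/\sqrt n,\qquad \psi_i=\tau-1(\epsilon_i\le0),\qquad w_i=H^{-1/2}x_{ia},\qquad h_j=\frac1n\sum_iE[f_ix_{ij}w_i].$$

Then $\nu\to0$, $E[\psi_i\mid x_i]=0$ and $\sum_iE[f_iw_iw_i^T]=nI$. By A1, for functions $t$ and $t'\ge0$ of $x_i$,

$$P(|\epsilon_i-t|\le t'\mid x_i)\le Ct',\qquad |P(\epsilon_i\le t\mid x_i)-\tau-f_it|\le Ct^2. \tag{A.1}$$

**Moments.** Call a random variable $G$ *regular* if $E|G|^3\le C$ and $Ee^{|G|/m}\le2$, where $m=C\sqrt d\ge2$. Both conditions are bounds on norms. Hence averages of regular variables are regular, and so are sums of boundedly many, after enlarging $C$.

Each $x_{ij}$ is regular by A4. So is $v^Tw_i$ when $\|v\|\le1$. Indeed, $H\succeq\underline f\,\Sigma_s$, so A2 bounds its third moment, and it is a linear combination of the $x_{ij}$ whose coefficients $H^{-1/2}v$ have $\ell_1$ norm at most $C\sqrt d$. It follows that $\|w_i\|/d\le d^{-1}\sum_k|w_{ik}|$ is regular. By Cauchy–Schwarz, $\|E[f_iGw_i]\|\le C$ for regular $G$; in particular $\|h_j\|\le C$.

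Let $B=9m\log m$. If $|G|>B$, each of $m^3$, $(|G|/m)^3$ and $e^{|G|/B}$ is at most $Ce^{|G|/(3m)}$. Hence $|G|^3e^{|G|/B}\le e|G|^3+Ce^{|G|/m}$ always. Using also $\log(2d)\le d\wedge L$, we obtain, for regular $G$,

$$E\big[(G^2+|G|^3)e^{|G|/B}\big]\le C,\qquad B(d+L)\le Cd^{3/2}L=C\nu\sqrt n. \tag{A.2}$$

**A tail bound.** If $X_1,\dots,X_n$ are independent and $\sum_iE[X_i^2e^{X_i^+/B}]\le V$, then for $t>0$

$$P\Big(\sum_i(X_i-EX_i)>\sqrt{2Vt}+Bt\Big)\le e^{-t}. \tag{A.3}$$

If all $X_i\le0$, the term $Bt$ may be omitted.

To see this, note that $e^x\le1+x+\frac12x^2e^{x^+}$. The logarithm of the moment generating function of the centered sum is therefore at most $\mu^2V/2$ for $0<\mu\le1/B$, and for every $\mu>0$ if all $X_i\le0$. Apply Markov's inequality with $1/\mu=B+\sqrt{V/(2t)}$ in the first case and $1/\mu=\sqrt{V/(2t)}$ in the second.

**Scores.** For $\theta\in\mathbb R^d$, a *score at $\theta$* is a vector $\phi\in\mathbb R^n$ with $\phi_i\in\partial\rho_\tau(\epsilon_i-w_i^T\theta)$. Thus $\phi_i=\tau$ if the residual is positive, $\phi_i=\tau-1$ if it is negative, and $\phi_i\in[\tau-1,\tau]$ if it is zero.

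**Lemma A1.** *Assume A1–A4. Let $K=K_n\in[1,L^{2/3}]$ be nonrandom, and put $r=K\sqrt{d/n}$ and $\Delta=\sqrt{nK\nu}$. On an event $\mathcal E_K$ of probability at least $1-2/N$, the following holds for every $\|\theta\|\le r$ and every score $\phi$ at $\theta$. The remainders*

$$R_a=\sum_i(\psi_i-\phi_i)w_i-n\theta,\qquad R_j=\sum_i(\psi_i-\phi_i)x_{ij}-nh_j^T\theta\quad(j>s)$$

*satisfy $\|R_a\|\le C\Delta$ and $\max_{j>s}|R_j|\le C\Delta$.*

**Proof.** Since $1\le K\le L^{2/3}$ and $\nu\le1$,

$$\sqrt{nr\,dL}=\Delta,\qquad nr^2\le\sqrt K\,dL\le\Delta,\qquad \nu\sqrt n\le\Delta. \tag{A.4}$$

The unit ball and the unit sphere of $\mathbb R^d$ have $\eta$-nets with at most $(1+2/\eta)^d$ points (Vershynin, 2018, Corollary 4.2.13). Let $\mathcal U$ be such a $1/n$-net of the ball, and $\mathcal V$ such a $1/2$-net of the sphere. Let $\mathcal G$ consist of the sequences $g=(g_i)$ of the form

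$$g_i=4v^Tw_i\quad(v\in\mathcal V)\qquad\text{or}\qquad g_i=\pm x_{ij}\quad(j>s).$$

Then $\log(N|\mathcal G|)\le C(d+L)$ and $\log(N|\mathcal G||\mathcal U|)\le CdL$. For $g\in\mathcal G$ and $u\in\mathcal U$, define

$$\ell_i=g_i+u^Tw_i,\qquad \eta_i=\|w_i\|/n,\qquad G_i=|g_i|+\eta_i,\qquad Z_i=G_i\,1(|\epsilon_i|\le rG_i).$$

The variables $\ell_i$, $G_i$ and $(n/d)\eta_i$ are regular, and $Z_i$ does not depend on $u$.

*Step 1: the sign inequality.* Let $\|\theta/r-u\|\le1/n$, let $\phi$ be a score at $\theta$, and put $D_i=\psi_i-\phi_i\in[-1,1]$. If $D_i>0$ then $0<\epsilon_i\le w_i^T\theta$, and if $D_i<0$ then $w_i^T\theta\le\epsilon_i\le0$. Thus $D_iw_i^T\theta\ge|D_i||\epsilon_i|$. Since $|\ell_i-w_i^T\theta/r|\le G_i$,

$$\ell_iD_i\ge(|\epsilon_i|/r-G_i)\,|D_i|\ge-Z_i. \tag{A.5}$$

Taking $\theta=ru$ shows that (A.5) also holds for $D_i^0=1(\epsilon_i\le ru^Tw_i)-1(\epsilon_i\le0)$. Moreover, $D_i=D_i^0$ whenever $|\epsilon_i-ru^Tw_i|>r\eta_i$. Therefore

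$$\ell_iD_i+Z_i\ \ge\ Y_i:=(\ell_iD_i^0+Z_i)\,1(|\epsilon_i-ru^Tw_i|>r\eta_i)\ \ge\ 0. \tag{A.6}$$

The variable $Y_i$ depends only on $(g,u)$ and the $i$th observation.

*Step 2: moments.* By (A.1), (A.2) and Hölder's inequality,

$$E[Z_i^2e^{Z_i/B}]\le CrE[G_i^3e^{G_i/B}]\le Cr,\qquad EY_i^2\le CrE[\ell_i^2|u^Tw_i|]+2EZ_i^2\le Cr,$$

and

$$
\begin{aligned}
E[Y_i-Z_i]&\ge E[\ell_iD_i^0]-CrE[(|\ell_i|+G_i)\eta_i]\\
&\ge E[f_i\ell_iw_i]^T(ru)-Cr^2E[|\ell_i|(u^Tw_i)^2]-Crd/n\\
&\ge E[f_i\ell_iw_i]^T\theta-Cr^2 .
\end{aligned}
$$

The last line uses $\|\theta-ru\|\le r/n$ and $d/n\le r$.

*Step 3: union bounds.* Apply (A.3) with $V=Cnr$ twice. First apply it to the nonpositive variables $-Y_i$, with $t=\log(N|\mathcal G||\mathcal U|)$. Then apply it to the $Z_i$, with $t=\log(N|\mathcal G|)$. By (A.2) and (A.4), on an event $\mathcal E_K$ of probability at least $1-2/N$, for all $g$ and $u$,

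$$\sum_i(EY_i-Y_i)\le C\sqrt{nr\,dL}\le C\Delta,\qquad \sum_i(Z_i-EZ_i)\le C\sqrt{nr\,dL}+CB(d+L)\le C\Delta .$$

Given any $\|\theta\|\le r$ and any score at $\theta$, choose $u$ as in Step 1. On $\mathcal E_K$, (A.6), Step 2 and $nr^2\le\Delta$ give

$$\sum_i\ell_iD_i-\sum_iE[f_i\ell_iw_i]^T\theta\ge-C\Delta\qquad\text{for all }g\in\mathcal G.$$

For the two kinds of $g$, this reads

$$(4v+u)^TR_a\ge-C\Delta\quad(v\in\mathcal V),\qquad \pm R_j+u^TR_a\ge-C\Delta\quad(j>s). \tag{A.7}$$

Choose $v\in\mathcal V$ with $v^TR_a\le-\|R_a\|/2$. Then $(4v+u)^TR_a\le-\|R_a\|$, so $\|R_a\|\le C\Delta$. The second inequality in (A.7) now gives $|R_j|\le C\Delta$. □

The next lemma is a deterministic consequence of the first. Put

$$S=\sum_i\psi_iw_i,\qquad U_j=\sum_i\psi_i(x_{ij}-h_j^Tw_i)\quad(j>s),$$

and call a minimizer of $Q$ over $\{\beta:\beta_b=0\}$ a *restricted minimizer*.

**Lemma A2.** *Assume A1–A4, take $K$, $r$ and $\Delta$ as in Lemma A1, and let $e_n=o(\sqrt n)$ be nonrandom. There is a constant $C_0$ such that, for large $n$, the following holds on $\mathcal E_K\cap\{\|S\|\le nr/2\}$ for all nonnegative weights and penalty levels with $\lambda_n\|\omega_a\|\le e_n$.*

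*(i) Every restricted minimizer $\check\beta$ satisfies $\|nH^{1/2}(\check\beta_a-\beta_a^*)-S\|\le C_0(\Delta+e_n)$.*

*(ii) If $\lambda_n\omega_j>|U_j|+C_0(\Delta+e_n)$ for all $j>s$, then every minimizer of $Q$ has $\beta_b=0$.*

**Proof.** Let $\check\beta$ be a restricted minimizer and put $\check\theta=H^{1/2}(\check\beta_a-\beta_a^*)$, so that $y_i-x_i^T\check\beta=\epsilon_i-w_i^T\check\theta$. By optimality, there is a score $\check\phi$ at $\check\theta$ such that the numbers $\xi_j=\sum_i\check\phi_ix_{ij}$ satisfy

$$\xi_j\in\lambda_n\omega_j\,\partial|\check\beta_j|\quad(0\le j\le s),\qquad\text{and hence}\qquad\Big\|\sum_i\check\phi_iw_i\Big\|=\|H^{-1/2}\xi_a\|\le Ce_n. \tag{A.8}$$

Suppose that $\|\check\theta\|>r$, and let $\phi$ be a score at $\theta=r\check\theta/\|\check\theta\|$. Monotonicity of $\partial\rho_\tau$ gives $(\phi_i-\check\phi_i)w_i^T\theta\ge0$. By Lemma A1,

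$$-Cre_n\le\theta^T\sum_i\check\phi_iw_i\le\theta^T\sum_i\phi_iw_i=\theta^T(S-n\theta-R_a)\le r(-nr/2+C\Delta).$$

This is impossible for large $n$, because $nr\ge K\sqrt n$ while $\Delta+e_n=o(K\sqrt n)$. Hence $\|\check\theta\|\le r$, and Lemma A1 applies to $(\check\theta,\check\phi)$. By the definition of the remainders at this point,

$$S-n\check\theta=R_a+\sum_i\check\phi_iw_i,\qquad \xi_j=U_j+h_j^T(S-n\check\theta)-R_j\quad(j>s). \tag{A.9}$$

For a large enough $C_0$, the first identity gives (i), and the second gives $|\xi_j|\le|U_j|+C_0(\Delta+e_n)$ for $j>s$.

Finally, the subgradient inequalities for $\rho_\tau$ and for the absolute value, together with (A.8), show that for every $\beta$

$$Q(\beta)-Q(\check\beta)\ge\sum_{j=0}^p\Big\{\lambda_n\omega_j(|\beta_j|-|\check\beta_j|)-\xi_j(\beta_j-\check\beta_j)\Big\}\ge\sum_{j>s}(\lambda_n\omega_j-|\xi_j|)\,|\beta_j| .$$

Under the hypothesis of (ii), the right side is positive unless $\beta_b=0$. □

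**Proof of Theorem 3.1, part 1.** For a constant $c>0$ chosen below, let

$$\Omega_n=\big\{\|\tilde\beta-\beta^*\|\le c\lambda_n/\sqrt{nL}\big\}.$$

By (3), the threshold tends to zero, and its ratio to $\sqrt{sL/n}$ tends to infinity. Thus $\pi_n=P(\Omega_n^c)\to0$ by (2). On $\Omega_n$, A5 gives $\omega_j\le2/b_0$ for $j\le s$. For $j>s$ we have $\lambda_n\omega_j\ge(\sqrt{nL}/c)\wedge(\lambda_n\sqrt n)$, and $\lambda_n/\sqrt L\to\infty$. So on $\Omega_n$, for large $n$,

$$\lambda_n\|\omega_a\|\le e_n,\qquad \min_{j>s}\lambda_n\omega_j\ge\sqrt{nL}/c, \tag{A.10}$$

where $e_n=2\lambda_n\sqrt s/b_0=o(\sqrt n)$.

The coordinates of $S$ and the $U_j$ are $p+1$ centered sums of the form $\sum_i\psi_ig_i$ with $g_i$ regular. Apply (A.3) to each of them with both signs, taking $V=Cn$ and $t=\log\{2(p+1)N\}$. By (A.2), with probability at least $1-1/N$,

$$\|S\|\le C\sqrt{ndL},\qquad \max_{j>s}|U_j|\le C\sqrt{nL}. \tag{A.11}$$

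Take $K=L^{2/3}$. For large $n$ we have $\Delta+e_n\le\sqrt{nL}$, and (A.11) implies

$$\|S\|\le K\sqrt{nd}/2=nr/2,\qquad \max_{j>s}|U_j|+C_0(\Delta+e_n)\le C_1\sqrt{nL},$$

where $C_1$ does not depend on $c$. Set $c=1/(2C_1)$. By Lemma A2(ii), $\hat\beta_b=0$ whenever $\mathcal E_K$, (A.10) and (A.11) all hold. This has probability at least $1-3/N-\pi_n$. □

## Appendix B. Asymptotic normality

**Proof of Theorem 3.1, parts 2 and 3.** Now take $K=L^{2/3}\wedge\nu^{-1/2}$. Then $K\to\infty$ and $\Delta\le\nu^{1/4}\sqrt n=o(\sqrt n)$. Since $E\|S\|^2\le Cnd$, we have $P(\|S\|>nr/2)\le C/K^2\to0$. By Lemma A2(i), uniformly over restricted minimizers,

$$\big\|\sqrt n\,H^{1/2}(\check\beta_a-\beta_a^*)-S/\sqrt n\big\|=o_p(1). \tag{B.1}$$

This uses only A1–A4 and the fact that $P(\lambda_n\|\omega_a\|\le e_n)\to1$.

By part 1, $\hat\beta$ is a restricted minimizer with probability tending to one, so (B.1) holds for $\hat\beta$. Part 2 follows, because $\|S\|=O_p(\sqrt{nd})$, $H\succeq\underline f\kappa^2I$ and $d\le2s$.

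For part 3, put $v=H^{-1/2}\alpha/\sigma$. Then $E(v^Tw_i)^2=1$, and so $\|v\|^2=n^{-1}\sum_iE[f_i(v^Tw_i)^2]\le\bar f$. By (B.1),

$$\sqrt n\,\sigma^{-1}\alpha^T(\hat\beta_a-\beta_a^*)=\frac1{\sqrt n}\sum_i\psi_i\,v^Tw_i+o_p(1).$$

The summands are independent, with mean zero, variance $\tau(1-\tau)$ and uniformly bounded third absolute moments. Lyapunov's theorem gives the stated limit. If $f_i\equiv f(0)$, then $H=f(0)\Sigma_s$ and $\sigma=u_s/f(0)$, which gives the last assertion. □
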